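# TESTING LINEARITY OF REGRESSION FROM LOCAL SIGNS OF CURVATURE

Claude

*Autonomous unpublished manuscript*

We study tests of linearity that use only the design and local signs of curvature, for a uniform random design in q dimensions and normal errors. For q = 1, Schlee proposed to count the positive values of an estimated second derivative. For his spline kernel, with bandwidth h and aligned bins that are not too fine, no use of these signs improves the rate $n^{-1/2}h^{-2}$. The count attains this rate against alternatives with positive second derivative. The orientations of all (q+2)-tuples of observations within distance h behave differently. Up to logarithmic factors, their efficiency against a given smooth alternative jumps from 0 to 1 at $h=n^{-(q+1)/(q^2+q+2)}$.

Schlee (1979, section 6.1) noted that under linearity his estimate of the second derivative is positive about half of the time, and he based a test on this. He did not study its power. Abrevaya and Jiang (2005) use another sign of curvature: whether an observation lies above or below the simplex spanned by q+1 others. Song, Chen and Kato (2023) prove validity and consistency of tests built from local simplices. These tests add up the signs. That a count of local signs can have efficiency zero was shown for tests of trend by Stuart (1954).

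Our question is how much can be achieved by an arbitrary function of the signs. We know of no earlier bound of this kind for either family of signs. The relation between orientations and the precision of random coordinates is studied by Devillers, Duchon, Glisse and Goaoc (2018). Ellenberg and Jain (2019) study reconstruction from comparisons of distances. In these two papers the comparisons are not confined to small windows.

Theorem 1 gives the limit for Schlee's signs. For orientations the decisive quantity is $\Lambda=h^2(nh^q)^{q+1}$. Theorem 2 shows that smooth alternatives of size $o(n^{-1/2}\Lambda^{-1})$ cannot be detected. Theorem 4 shows that this is sharp up to logarithms when $\Lambda\le1$ and $nh^q$ exceeds a power of $\log n$. When $\Lambda$ itself exceeds a power of $\log n$, the orientations give the same limiting power as the complete data. The critical window thus holds about $n^{1/2},n^{1/4},n^{1/7}$ observations for $q=1,2,3$.

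The lower bounds move clusters of nearly tight constraints rigidly. This idea comes from work on hard-core models by Richthammer (2007) and Miłoś and Peled (2015). The upper bound uses the inequality of Brascamp and Lieb (1976).

**1. Description of the tests.** We observe

$$Y_i=g(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $X_i$ are uniform on $[0,1]^q$, the $\xi_i$ are standard normal, and all are independent. The signs below are invariant under a change of scale of $Y$, so the tests need no knowledge of the error variance. Linear functions may have a constant term. We fix a nonlinear $g_0\in C^2([0,1]^q)$ and let $\delta>0$ and $0<h\le1$ depend on $n$. Put

$$L=nh^q,\qquad \Lambda=h^2L^{q+1},$$

and assume $L\ge1$. The positive constants $c,C$ depend at most on $q$ and $g_0$. The normal distribution function is $\Phi$.

*Signs of the second derivative.* Let $q=1$. Divide $[0,1]$ into bins of length $\beta$, and let $X_i'$ be the right endpoint of the bin containing $X_i$. Schlee's estimate is

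$$m(x)=(nh^3)^{-1}\sum_iY_i\,k''\big((x-X_i')/h\big).$$

His spline $k$ for second derivatives is the density of a sum of independent centred uniform variables on intervals of lengths 1, 1, 2, 4, 8. If $k_0$ is the density for the lengths 2, 4, 8, then

$$k''(u)=k_0(u+1)-2k_0(u)+k_0(u-1). \tag{1.2}$$

The data $\mathcal M$ consist of the design and the signs of $m(x)$ for all $x\in[8h,1-8h]$.

*Orientations.* For a set $T$ of $q+2$ indices there is a vector $w^T$ supported on $T$ with

$$\sum w_i^T=0,\qquad\sum w_i^TX_i=0,\qquad\sum|w_i^T|=1.$$

It is almost surely unique up to a sign, which we fix by any rule based on the design. The orientation of $T$ is the sign of $\langle w^T,Y\rangle$. It is unchanged when a linear function is added to $g$.

We call $T$ *local* if its design points have diameter at most $h$, and *simplicial* if one of them lies in the convex hull of the others. The data $\mathcal O$ consist of the design and the orientations of all local sets. The data $\mathcal S$ consist of the design and the orientations of the local simplicial sets only.

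For data $\mathcal A$, let $d(\mathcal A)$ be the total variation distance between their laws under $g=0$ and under $g=\delta g_0$. The least sum of error probabilities of a test based on $\mathcal A$ is $1-d(\mathcal A)$.

**2. Some auxiliary lemmas.** The first lemma serves for both lower bounds. The others are needed only in section 5.

**Lemma 1.** *Let $\xi$ be a standard normal vector, $S$ a set of $s$ of its coordinates, and $0<t\le1$. Put $U_i=\xi_i+t\omega_i$ for $i\in S$ and $U_i=\xi_i$ otherwise. Here the $\omega_i$ are independent of each other and of $\xi$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $X$ be independent of these variables. Suppose that $v=v(X,U)$ vanishes outside $S$ and that*

$$(Ev_i^4)^{1/4}\le t\rho s^{-1/2}\quad\text{for all }i.$$

*Then the total variation distance between $(X,U,\xi)$ and $(X,U,\xi+v)$ is at most $C\rho$. If $s\ge C\rho^6$, it is also at most $1-c\exp(-C\rho^2)$.*

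*Proof.* Given $(X,U)$, the $\xi_i$ with $i\in S$ are independent. Their densities are proportional to $e^{-y^2/2}\cos^2(\pi(y-U_i)/2t)$ on $|y-U_i|<t$. Such a density has a Lipschitz square root and Fisher information $I_i\le Ct^{-2}e^{2|U_i|}$. Its Hellinger affinity with its translate by $v_i$ is at least $1-\varepsilon_i$, where $\varepsilon_i=v_i^2I_i/8$. Hölder's inequality gives

$$E\sum\varepsilon_i\le C\rho^2,\qquad E\sum\varepsilon_i^{3/2}\le C\rho^3s^{-1/2}.$$

The affinity $\mathfrak a$ of the two joint laws is at least $E\prod(1-\varepsilon_i)_+\ge1-C\rho^2$. If $s\ge C\rho^6$, then with probability at least $1/2$ all $\varepsilon_i\le1/2$ and $\sum\varepsilon_i\le C\rho^2$. In that case $\mathfrak a\ge\frac12\exp(-C\rho^2)$. The distance is at most $(1-\mathfrak a^2)^{1/2}$. ∎

**Lemma 2.** *Let $W\ge0$ be convex on an open convex set and $C^2$ near almost every point of it. For the probability density on this set proportional to $\exp(-|y|^2/2-W(y))$, and for Lipschitz $F$,*

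$$\operatorname{Var}F\le E\langle\nabla F,(I+W'')^{-1}\nabla F\rangle.$$

*Proof.* For smooth convex $W$ on the whole space this is the Brascamp–Lieb inequality [2, theorem 4.1]. In general, mollify $\inf_z\{W(z)+j|y-z|\}$ at scale $j^{-2}$. The resulting functions are smooth, convex and nonnegative. As $j\to\infty$ they tend to $W$ inside the set and to infinity outside its closure. Their Hessians converge to $W''$ almost everywhere inside. Dominated convergence finishes the proof. ∎

**Lemma 3.** *The function $\ell(a,b)=-\log(\Phi(b)-\Phi(a))$ is convex on $a<b$. If $|a|,|b|\le2$ and $b-a\le1/5$, its second derivative in the direction $(u,v)$ is at least $(v-u)^2/(2(b-a)^2)$.*

*Let $\psi(a,b)$ and $\sigma^2(a,b)$ be the mean and variance of a standard normal variable conditioned on $(a,b)$. The partial derivatives of $\psi$ are nonnegative and have sum $1-\sigma^2$.*

*Proof.* Convexity follows from Prékopa's theorem on marginals of log-concave functions. Put $y_s=a+s(b-a)$ and $z_s=u+s(v-u)$, and give $s\in[0,1]$ a density proportional to $e^{-y_s^2/2}$. The second derivative equals

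$$(v-u)^2/(b-a)^2+Ez_s^2-\operatorname{Var}(y_sz_s).$$

Now $z_s^2\ge u^2/2-(v-u)^2$ and $(y_sz_s-au)^2\le8(v-u)^2+2(b-a)^2u^2$. This gives the bound.

The mean $\psi$ increases with either endpoint. Also $\psi(a+s,b+s)-s$ is the mean of $N(-s,1)$ conditioned on $(a,b)$, whose derivative at $s=0$ is $-\sigma^2$. ∎

For the next two lemmas assume $\Lambda\ge1$. Put

$$\lambda=\lceil\log n\rceil,\quad r=\lambda^{4q+10},\quad \eta=\lceil2\sqrt q/h\rceil^{-1},\quad \nu=n\eta^q/r,\quad\tau=\nu^{-q-1}. \tag{2.1}$$

Then $\nu\ge n^c$ for large $n$. We write *w.o.p.* (with overwhelming probability) if the probability of failure is $O(n^{-A})$ for every $A$, uniformly in $h$.

Divide the cube into *cells* of side $\eta$. A *box* is a cube made of $2^q$ cells, so its diameter is at most $h$. Fix $\lfloor n/r\rfloor$ indices and call them *references*. Those with $|\xi_i|\le2$ form the *core*.

A *frame* $a$ is a set of $q+1$ references in one box. For a vector $V$, let $V_a$ be the linear function with $V_a(X_i)=V_i$ for $i\in a$. A frame is *admissible at* $x$ if its simplex has volume at least $c_0\eta^q$ and all barycentric coordinates of $x$ are at least $c_0$. Let $E_{ab}$ be the set of $x$ at which $a$ and $b$ are admissible and $\tau\le\xi_b(x)-\xi_a(x)\le2\tau$.

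Finally, let $\mathcal N$ be the space of vectors $(f(X_i)+\gamma\xi_i)_i$ on the core, with $f$ linear and $\gamma$ real. Write $D(V)$ for the Euclidean distance of $V$ from $\mathcal N$ on the core. Write $\mathcal N_Q$ and $D_Q(V)$ for the same objects restricted to a box $Q$.

**Lemma 4.** *If $c_0=c_0(q)$ is small enough, the following holds w.o.p. For every box $Q$ and every vector $V$ on its core,*

$$\sum_{a,b}\int_{E_{ab}}(V_b-V_a)^2dx\ge c\,\eta^q\tau\nu^{2q+1}\big(D_Q(V)^2-C\tau^2|V|^2\big), \tag{2.2}$$

*where $a,b$ run over the frames in the core of $Q$. For every $V$ on the whole core,*

$$D(V)^2\le C\eta^{-4}\sum_QD_Q(V)^2. \tag{2.3}$$

*Proof.* Rescale $Q$ to the unit cube. The core points $(X_i,\xi_i)$ then lie in $\Omega=[0,1]^q\times[-2,2]$. By Bernstein's inequality, w.o.p. in every box, each of finitely many fixed nonempty relatively open subsets of $\Omega$ contains of order $\nu$ of these points. Moreover, the Gram matrix of $1,x,\xi$ on each such subset has all its eigenvalues of order $\nu$.

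Proof of (2.2). Fix a Euclidean norm on linear functions. Let $e_{ab}$ be the distance of $V_b-V_a$ from the line spanned by $\xi_b-\xi_a$. It is unchanged when an element of $\mathcal N_Q$ is added to $V$.

Regard frames for the moment as arbitrary $(q+1)$-tuples in $\Omega$ with nondegenerate design simplices. Say that $a$ and $b$ *cross* if $\xi_b-\xi_a$ has nonzero gradient and vanishes at a point interior to both simplices. Take frames in a small neighbourhood of a fixed crossing pair, and let $s\in[\tau,2\tau]$. The set $\{\xi_b-\xi_a=s\}$ contains a $(q-1)$-dimensional disc of fixed radius (a point if $q=1$). Both frames are admissible on it if $c_0$ is small. The $L^2$ norm of a linear function on this disc is at least $c$ times its distance from the multiples of $\xi_b-\xi_a-s$. Integration over $s$ gives

$$\int_{E_{ab}}(V_b-V_a)^2dx\ge c\tau\Big(e_{ab}^2-C\tau^2\sum_{i\in a\cup b}V_i^2\Big). \tag{2.4}$$

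For every $z\in\Omega$ there are three disjoint, pairwise crossing frames $a,b,f$ such that $z$ is a vertex of $f$ and the functions $\xi_f-\xi_a$, $\xi_f-\xi_b$ are linearly independent. Indeed, choose the other vertices of $f$ in the interior of $\Omega$. Choose small frames $a,b$ with the same centroid in $\Omega$ as $f$, so that the three gradients are distinct. Then raise $b$ slightly. These properties persist uniformly when the vertices vary in small disjoint neighbourhoods. Let $O_z$ be the neighbourhood of $z$.

Now take the vertices from the references in these neighbourhoods. For fixed $a,b$, subtract an element of $\mathcal N_Q$ from $V$ so that $V_a=0$ and $|V_b|=e_{ab}$. For every $f$, the function $V_f$ is within $e_{af}$ of the line spanned by $\xi_f-\xi_a$. It is within $e_{bf}+e_{ab}$ of the line spanned by $\xi_f-\xi_b$. The angle between these lines is bounded below, so

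$$|V_f|\le C(e_{ab}+e_{af}+e_{bf}).$$

Evaluate $V_f$ at the vertex in $O_z$, square, and average over $f$ and then over $a,b$. The squared distance of $V$ from $\mathcal N_Q$ on $O_z$ is therefore at most $C\nu$ times the average of $e_{ab}^2+e_{af}^2+e_{bf}^2$.

Finitely many $O_z$ cover the connected set $\Omega$, and this cover determines $c_0$. The Gram bounds on their nonempty intersections allow us to replace the separate fits by a single fit, at the cost of a constant factor. Each of the three averages is over of order $\nu^{2q+2}$ pairs. Summing (2.4) and undoing the scaling proves (2.2).

Proof of (2.3). Write the best fit on $Q$ as $\alpha_Q+\langle b_Q,x-x_Q\rangle/\eta+\gamma_Q\xi$, where $x_Q$ is the centre of $Q$. Let $Q'=Q+\eta e$ for a coordinate vector $e$. The Gram bound on $Q\cap Q'$ gives

$$|b_{Q'}-b_Q|+|\gamma_{Q'}-\gamma_Q|+|\alpha_{Q'}-\alpha_Q-\langle b_Q,e\rangle|\le C\nu^{-1/2}(D_Q+D_{Q'}).$$

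Subtract an element of $\mathcal N$ so that $\alpha,b,\gamma$ have mean zero over the boxes. The Poincaré inequality on the grid of boxes has constant $C\eta^{-2}$. Applying it first to $b,\gamma$ and then to $\alpha$ gives

$$\nu\sum_Q(\alpha_Q^2+|b_Q|^2+\gamma_Q^2)\le C\eta^{-4}\sum_QD_Q^2.$$

This implies (2.3). ∎

**Lemma 5.** *W.o.p., for every $x$ and every interval $I$ of length $2\tau$, at most $\lambda^{2q+3}$ frames admissible at $x$ satisfy $\xi_a(x)\in I$.*

*Proof.* Fix $x$ and an interval of length $4\tau$. Let $N$ count the frames with value at $x$ in this interval and with all barycentric coordinates of $x$ at least $c_0/2$. Expand $EN^s$ for $s=\lambda^2$, adding the frames one at a time.

The previously used vertices of a frame can be chosen in at most $Cs^{q+1}$ ways. If there are $j\ge1$ new vertices, their indices and positions contribute at most $C\nu^j$. One new normal variable then contributes a factor $C\tau$. Since $\nu^j\tau\le1$, we get $EN^s\le(Cs^{q+1})^s$. Hence $P(N>\lambda^{2q+3})\le(C/\lambda)^s$.

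W.o.p. all $|\xi_i|\le\lambda$. Admissible frames then have slopes at most $C\lambda/\eta$, and their barycentric coordinates have slopes at most $C/\eta$. A union bound over a grid of $n^C$ points and intervals completes the proof. ∎

**3. The sign curve of the second derivative.**

**Theorem 1.** *Let $q=1$, let $1/\beta$ and $h/\beta$ be integers, and suppose that $h\to0$ and $n\beta h^4/\log n\to\infty$. Put $\rho=\delta\sqrt n\,h^2$. Then*

$$\rho\to0\ \Rightarrow\ d(\mathcal M)\to0,\qquad \rho=O(1)\ \Rightarrow\ \limsup d(\mathcal M)<1. \tag{3.1.1}$$

*If $g_0''>0$ on $[0,1]$, then*

$$\rho\to\infty\ \Rightarrow\ d(\mathcal M)\to1. \tag{3.1.2}$$

*For (3.1.2) it suffices to count the positive values of $m$ at points $16h$ apart.*

For example, $h\asymp n^{-1/9}$ and $\beta\asymp h^4$ are allowed. This choice also meets the condition $\beta h^{-3}\to0$ of [7].

*Proof.* With probability tending to one, all bin counts $N_b$ lie in $[n\beta/2,2n\beta]$. We work on this event. Divide the sum of the responses in bin $b$ by $N_b^{1/2}$. Given the design, the resulting vector is $\zeta+\mu'$ with $\zeta$ standard normal. The value $m(x)$ is a positive multiple of $\langle w_x,\zeta+\mu'\rangle$, where

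$$w_x(b)=(N_b/nh)^{1/2}k''((x-b\beta)/h).$$

We have $|w_x|\le C$ and $|\partial_xw_x|\le C/h$.

For a function $f$ put $\tilde f(b)=n\beta N_b^{-1/2}f(b\beta)$. By (1.2),

$$\langle w_x,\tilde f\rangle=\sqrt{nh}\sum_b\frac\beta h\,k_0\Big(\frac{x-b\beta}h\Big)\{f(b\beta+h)-2f(b\beta)+f(b\beta-h)\}. \tag{3.2}$$

The weights $(\beta/h)k_0(\cdot)$ sum to one, because $h/\beta$ is an integer and $k_0$ has a uniform convolution factor of integer length. So (3.2) vanishes for linear $f$ and equals $2\sqrt{nh^5}$ for a monic quadratic.

Under the alternative write $\mu'=\mu+e$, where $\mu=\tilde f$ for $f(x)=\delta\beta^{-1}\int_{x-\beta}^xg_0$. The numbers $N_b^{1/2}e_b$ are the centred bin sums of $\delta g_0(X_i)$. With expectations restricted to our event, this gives

$$E|e|^2\le C\delta^2/\beta,\qquad E\langle w_x,e\rangle^2\le C\delta^2. \tag{3.3}$$

Proof of (3.1.1). Since $\delta^2/\beta=\rho^2/(n\beta h^4)\to0$, omitting $e$ changes the law by $o(1)$ in total variation. Fix the design. For large $n$, (3.2) gives $|\langle w_x,\mu\rangle|\le C\rho\sqrt h\le1$.

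Form groups of $16h/\beta$ consecutive bins, adding any remainder to the last group. The support of each $w_x$ meets at most two groups. In each group choose an orthonormal basis whose first three vectors span a space containing the restrictions of $\tilde1,\tilde x,\mu$. Define $U$ from $\zeta$ as in lemma 1, with these coordinates as $S$ and with $t=1$. Then $s\asymp1/h$, and $|\langle w_x,U-\zeta\rangle|\le C_1$ for a constant $C_1$.

Call the boundary $x_*$ between two groups a *cut* if $\langle w_x,U\rangle\ge C_1+2$ for all $x$ such that $w_x$ meets both groups. We claim that this has probability at least $c$.

These $x$ lie in an interval of length $Ch$. The bounds on $w_x$ and its derivative therefore give $E\sup_x|\langle w_x,\zeta\rangle|\le C$. Let $z$ be the restriction to the two groups of $\tilde p/\sqrt{nh^5}$, where $p(x)=(x-x_*)^2$. Then $|z|\le C$ and $\langle w_x,z\rangle=2$ for all these $x$. Put $B=\{y:\inf_x\langle w_x,y\rangle\ge2C_1+2\}$. For a large constant $a$ we have $P(\zeta+az\in B)\ge1/2$. The Cauchy–Schwarz inequality gives $P(\zeta\in B)\ge\frac14e^{-a^2|z|^2}$, which proves the claim.

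Cuts at alternate boundaries are independent. They divide the groups into pieces. The number $R$ of groups in the piece containing a given group has uniformly geometric tails.

On each piece put $v=\mu-\tilde p$, where $p$ is now a tangent of $f$ at a point of that piece. This vector is a function of $U$ and is supported on $S$. Its norm on a group is at most $C\rho\sqrt h\,R^2$, so lemma 1 applies with $C\rho$ in place of $\rho$.

If $w_x$ crosses a cut, both $\langle w_x,\zeta\rangle$ and $\langle w_x,\zeta+\mu\rangle$ are positive. Otherwise $\langle w_x,\mu\rangle=\langle w_x,v\rangle$. Thus one and the same map produces the null signs from $(U,\zeta)$ and the alternative signs from $(U,\zeta+v)$. This proves (3.1.1).

Proof of (3.1.2). Take $l\asymp1/h$ points $x_j$ at distance $16h$. Their signs are independent given the design, and they are fair under $g=0$. Testing $w_x$ against a quadratic as above shows that $|w_x|\asymp1$.

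Under the alternative, (3.2) gives $\langle w_{x_j},\mu\rangle\ge A:=c\delta\sqrt{nh^5}$. The conditional probability $p_j$ of a positive sign therefore satisfies

$$p_j-\tfrac12\ge\min(1,A)\,\big(c-C|\langle w_{x_j},e\rangle|/A\big).$$

By (3.3) and $nh^5\to\infty$, we obtain $\sum(p_j-\frac12)\ge l\min(1,A)(c-o_P(1))$. This is of larger order than $\sqrt l$, while the conditional variance of the count is at most $l$. Chebyshev's inequality gives the assertion. ∎

**4. A lower bound for local orientations.**

**Theorem 2.** *Let $q\ge1$ and $L\ge1$, and put $\rho=\delta\sqrt n\,\Lambda$. If $\rho\to0$, then $d(\mathcal O)\to0$. If $\rho$ is bounded, then $\limsup d(\mathcal O)<1$.*

*Proof.* Use lemma 1 with all $n$ coordinates and $t=(a/L)^{q+1}$, where $a$ is a small constant. Call a local set $T$ a *link* if $|\langle w^T,U\rangle|\le2t$. The links join the indices into clusters, which depend only on $(X,U)$. We first show that the clusters have small diameter.

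Consider a shortest chain of links $T_1,\dots,T_l$ from $i$ to another index. Put $S_1=\{i\}$ and $S_s=T_{s-1}\cap T_s$ for $s\ge2$. The sets $S_s$ are pairwise disjoint. The set $T_s\setminus S_s$ consists of $j_s=q+2-|S_s|\ge1$ indices not used before.

Order the design points of $S_s$. Let $\Delta(S_s)$ be the product of the distances, in units of $h$, from each point after the first to the affine hull of its predecessors. For a single point put $\Delta=1$. With $i_0\in S_s$, this is the volume spanned by the vectors $(1,(X_j-X_{i_0})/h)$, $j\in S_s$. For $j\in T_s$ these vectors are bounded, and their combination with coefficients $w^{T_s}$ vanishes. Since $\sum|w_j^{T_s}|=1$, it follows that

$$\max_{j\in T_s\setminus S_s}|w_j^{T_s}|\ge c\Delta(S_s).$$

The density of each $U_j$ is bounded. Given the design and the $U_j$ used before, the probability that $T_s$ is a link is therefore at most

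$$\min\{1,Ct/\Delta(S_s)\}\le C(a/L)^{j_s}\Delta(S_s)^{-j_s/(q+1)}. \tag{4.1}$$

If $|S_s|\ge2$, the exponent $j_s/(q+1)$ is less than one. Every distance in $\Delta(S_s)$ is taken to a proper affine subspace of $\mathbb R^q$. The negative powers in (4.1) are thus uniformly integrable over bounded sets in the scaled positions.

Since the $S_s$ are disjoint, each point carries at most one such singular factor. Integrate the positions in reverse order of appearance and sum over the indices. The new points of $T_s$ contribute at most $CL^{j_s}$. The expected number of chains of this form and of length $l$ starting at $i$ is consequently at most

$$\Big(C\sum_{j=1}^{q+1}a^j\Big)^l\le2^{-l}$$

for small $a$. So the diameter of the cluster of $i$, divided by $h$, has uniformly geometric tails.

Put $\mu_i=\delta g_0(X_i)$. On each cluster obtain $v$ from $\mu$ by subtracting the tangent plane of $\delta g_0$ at the point with the least index. Then

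$$(Ev_i^4)^{1/4}\le C\delta h^2\le Ct\rho n^{-1/2}.$$

For a link, $\langle w^T,\mu\rangle=\langle w^T,v\rangle$. For any other local set, $|\langle w^T,U-\xi\rangle|\le t$, and $|\langle w^T,\mu\rangle|\le C\delta h^2\le t$ for large $n$. Its orientation is then the sign of $\langle w^T,U\rangle$ under both hypotheses. The same map therefore produces the null data from $(X,U,\xi)$ and the alternative data from $(X,U,\xi+v)$. Lemma 1 completes the proof. ∎

**5. Recovery of linear statistics.** In this part $g=0$. Put $C_0=(4q+10)(q+3)+6$. We have not tried to make this exponent small.

**Theorem 3.** *Suppose that $\Lambda\ge(\log n)^{C_0}$. For every measurable $G$ with $|G|\le1$ that is orthogonal in $L^2([0,1]^q)$ to the linear functions,*

$$E\operatorname{Var}\Big(\sum_{i=1}^nG(X_i)\xi_i\ \Big|\ \mathcal S\Big)\le\frac{Cn}{(\log n)^2}. \tag{5.1}$$

*Proof.* We may assume that $n$ is large. Split the indices into two halves. By symmetry it suffices to treat the sum over the first half. Choose the references of section 2 in this half. They contribute a variance of at most $n/r$, which we may ignore.

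Call the other indices of the first half *ordinary*, and those of the second half *probes*. The probes will determine the core references nearly up to an element of $\mathcal N$. The references will then locate the ordinary observations. We condition on only some of the orientations, selected with auxiliary randomness. This can only increase the expected conditional variance.

*Step 1. Comparisons within the first half.* Put $K=\lambda^4r$. For each index $j$ of the first half, independently draw a list of $K$ disjoint frames at random from the references in its cell, excluding $j$. W.o.p. there are enough references; otherwise leave the list empty. Keep a frame if it forms a simplicial set with $j$ and the barycentric coordinates of $X_j$ have absolute sum at most $8\lambda$.

Given the cell memberships and $(X_j,\xi_j)$, the frames of the list are independent. We claim that for an interval $I\subset[-\lambda,\lambda]$,

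$$P\big(a\text{ is kept},\ \max_{i\in a}|\xi_i|\le1,\ \xi_a(X_j)\in I\big)\ge c|I|\lambda^{-2}. \tag{5.2}$$

With probability at least $c$, the first $q$ vertices have errors in $[-\frac12,\frac12]$ and span with $X_j$ a simplex of volume at least $c\eta^q$. With further probability at least $c/\lambda$, the last vertex lies in this simplex and gives $X_j$ a barycentric weight $\varepsilon\in[1/(4\lambda),1/(2\lambda)]$. The frame is then kept. The condition $\xi_a(X_j)\in I$ asks the last error to lie in a subinterval of $[-1,1]$ of length $\varepsilon|I|$. This proves (5.2).

For each reference $i$, record whether $\xi_i$ lies above or below each kept frame of its list. W.o.p. there are at least $cK/\lambda$ such frames. Given the design, their values at $X_i$ are independent centred normal variables with standard deviations in $[c,8\lambda]$. The conditional mean of the fraction lying below $\xi_i$ is thus a known increasing function of $\xi_i$. It rises by at least $c/\lambda$ on each of $[-2,-1]$ and $[1,2]$. By Hoeffding's inequality, two thresholds for this fraction define a set $\mathcal C$ of references, determined by the recorded data, such that w.o.p.

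$$\{\text{references }i:|\xi_i|\le1\}\subset\mathcal C\subset\text{core}.$$

For each ordinary $j$, record its comparisons with the kept frames of its list that lie in $\mathcal C$. W.o.p. all $|\xi_j|\le\lambda-1$. By (5.2), w.o.p. each ordinary $\xi_j$ has such a frame within $1/r$ on either side. Also, w.o.p. each cell holds at most $Cr\nu$ observations, and each reference occurs in at most $CKr$ lists.

*Step 2. Comparisons for the probes.* For each probe $j$, retain every frame admissible at $X_j$ independently with probability $p=\lambda^{-2q-4}$. Record whether $\xi_j$ lies above or below each retained frame. Let $\mathcal R$ consist of the design, the random choices and all recorded comparisons. Each comparison is the orientation of a local simplicial set.

For an ordinary index or a probe $j$, let $A_j(y)$ be the maximum of $y_a(X_j)$ over the frames recorded below it. Let $B_j(y)$ be the minimum over the frames recorded above it. Empty extrema are $-\infty$ and $+\infty$.

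Integrate out the errors of the ordinary indices and the probes. Given $\mathcal R$, the vector of reference errors has a density proportional to

$$\exp\Big(-|y|^2/2-\sum_j\ell(A_j(y),B_j(y))\Big) \tag{5.3}$$

on an open convex cone. Every summand is convex, because $A_j$ is convex, $B_j$ is concave, and $\ell$ is convex, increasing in its first argument and decreasing in its second. It is smooth off finitely many hyperplanes. So lemma 2 applies. Let $H$ be the Hessian of minus the exponent in (5.3), evaluated at the true reference errors.

*Step 3. A lower bound for $H$.* Call a probe $j$ *useful* if its nearest retained frames, $a$ below and $b$ above, lie in the core and $X_j\in E_{ab}$. For a useful probe define $z_j$ by $\langle z_j,V\rangle=V_b(X_j)-V_a(X_j)$. Then $|z_j|\le2$.

Let $M_Q$ be the sum of $z_jz_j^\top$ over the useful probes whose two frames lie in $Q$. A frame lies in at most $2^q$ boxes, so lemma 3 gives

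$$H\succeq I+c\tau^{-2}\sum_QM_Q. \tag{5.4}$$

To estimate $M_Q$, condition only on the positions and errors of the references, and assume the conclusions of lemmas 4 and 5. The probes are then independent. Suppose that $X_j\in E_{ab}$. By lemma 5, with probability at least $p^2/2$ the frames $a,b$ are retained and no frame between them is. Independently, $\xi_j$ falls between them with probability at least $c\tau$. For $V\perp\mathcal N_Q$, (2.2) now gives

$$E\langle V,M_QV\rangle\ge c\,np^2\tau\cdot\eta^q\tau\nu^{2q+1}|V|^2=c\,rp^2|V|^2=c\lambda^2|V|^2.$$

We use the matrix Chernoff inequality [10, theorem 1.1]. Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose expectation has least eigenvalue $\kappa$. The least eigenvalue of the sum is below $\kappa/2$ with probability at most $Ne^{-\kappa/(8R)}$. Hence, w.o.p., $\langle V,M_QV\rangle\ge|V|^2$ for all $Q$ and all $V\perp\mathcal N_Q$.

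Each $z_j$ annihilates linear functions and satisfies $|\langle z_j,\xi\rangle|\le2\tau$. A box contains at most $Cr\nu$ probes. By the Gram bound in the proof of lemma 4, $\langle V,M_QV\rangle\le Cr\tau^2|V|^2$ for $V\in\mathcal N_Q$. Splitting a vector on the core of $Q$ into its two components, we find

$$D_Q(V)^2\le2\langle V,M_QV\rangle+Cr\tau^2|V|^2.$$

Sum over $Q$ and use (2.3) and (5.4). W.o.p., every vector $V$ on the references satisfies

$$D(V)\le C\eta^{-2}\tau r^{1/2}\langle V,HV\rangle^{1/2}\le Cr^{q+3/2}\Lambda^{-1}\langle V,HV\rangle^{1/2}. \tag{5.5}$$

*Step 4. The conditional variance.* From now on sums run over the ordinary indices. Given $\mathcal R$ and the reference errors $y$, the sum $\sum G(X_j)\xi_j$ has mean

$$F(y)=\sum G(X_j)\,\psi(A_j(y),B_j(y))$$

and variance at most $\sum\sigma^2(A_j,B_j)$. By step 1, the expectation of this variance is at most $Cn/r^2$. It remains to bound $E\operatorname{Var}(F\mid\mathcal R)$. By lemma 2 this is at most $E\langle u,H^{-1}u\rangle$, where $u=\nabla F$ at the true errors.

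By lemma 3, $F$ is Lipschitz and $|u|\le8\lambda n$ always. Since $H\succeq I$, the exceptional events above are negligible. Outside them $u$ is supported on the core, and each coordinate is at most $C\lambda Kr$ in absolute value. Thus

$$|u|\le C\sqrt n\,\lambda^5r^{3/2}. \tag{5.6}$$

Frames reproduce linear functions, and $B_j-A_j\le2/r$. For $f=1,x_1,\dots,x_q$, lemma 3 therefore gives

$$\langle u,f(X)\rangle=\sum G(X_j)f(X_j)+O(n/r^2),\qquad\langle u,\xi\rangle=\sum G(X_j)\xi_j+O(n/r).$$

Both sums have independent centred terms, so they are $O(\lambda\sqrt n)$ w.o.p. The Gram matrix of $1,x,\xi$ on the whole core has eigenvalues of order $n/r$ w.o.p. The projection $\Pi u$ of $u$ on $\mathcal N$ consequently satisfies $|\Pi u|\le C(n/r)^{1/2}$.

For every $V$ we have $\langle u,V\rangle\le|\Pi u||V|+|u|D(V)$. Maximize over $\langle V,HV\rangle\le1$ and use (5.5) and (5.6). We obtain

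$$\langle u,H^{-1}u\rangle^{1/2}\le C\sqrt n\,\big(r^{-1/2}+\lambda^5r^{q+3}/\Lambda\big)\le C\sqrt n/\lambda.$$

This proves (5.1). ∎

**6. Efficiency and the critical window.** Let $G$ be $g_0$ minus its $L^2$ projection on the linear functions. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal law.

**Theorem 4.** *Suppose that $\Lambda\ge(\log n)^{C_0}$ and $0<\alpha<1$. There is a test based on $\mathcal S$, depending on $g_0$, whose level tends to $\alpha$ uniformly over linear $g$. For every $\theta>0$, its power against any linear function plus $\theta n^{-1/2}g_0$ tends to*

$$\Phi(\theta\|G\|_2-z_\alpha). \tag{6.1.1}$$

*No test of linearity of asymptotic level $\alpha$ based on the complete data has a larger limiting power.*

*Suppose instead that $\Lambda\le1$ and $L\ge(\log n)^{C_0}$. Then*

$$d(\mathcal S)\to1\quad\text{for}\quad\delta=(\log n)^{C_0+1}n^{-1/2}\Lambda^{-1}. \tag{6.1.2}$$

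*Proof.* Proof of (6.1.1). Put $T=n^{-1/2}\sum G(X_i)Y_i$, and let $\hat T=E_0(T\mid\mathcal S)$ be computed under $g=0$. Reject if $\hat T>z_\alpha\|G\|_2$. The law of $\hat T$ is the same for all linear $g$. By theorem 3, $\hat T-T\to0$ in probability under $g=0$. The central limit theorem gives the level.

By invariance, the alternative may be replaced by $\theta n^{-1/2}G$. Its likelihood ratio with respect to $g=0$ has bounded second moment. Hence $\hat T-T\to0$ in probability under the alternative too. There $T$ converges in law to $N(\theta\|G\|_2^2,\|G\|_2^2)$, which gives (6.1.1).

For the complete data, the log likelihood ratio of $\theta n^{-1/2}G$ against $0$ is $\theta T-\theta^2\|G\|_2^2/2+o_P(1)$. Adding the same linear function to both hypotheses does not change this testing problem. The Neyman–Pearson lemma therefore gives the optimality.

Proof of (6.1.2). Divide the cube into congruent subcubes of side $s$, where $s^2$ lies between $\frac14$ and $\frac12$ times $\Lambda(\log n)^{-C_0}$. Then $s\to0$ and $h/s\to0$. With probability tending to one, all subcube counts satisfy $N_j=(1+o(1))ns^q$. Condition on the subcube memberships and rescale each subcube to unit size. Its value of $\Lambda$ becomes $(1+o(1))\Lambda/s^2\ge(\log N_j)^{C_0}$, so theorem 3 applies.

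On subcube $j$, let $G_j$ be $s^{-2}$ times the difference between $g_0$ and its best linear fit in $L^2$, transferred to the unit cube. The $G_j$ are uniformly bounded. The Hessian of $g_0$ is continuous and not identically zero, so $\|G_j\|_2\ge c$ for a fixed positive fraction of the subcubes. Form $T_j$ and $\hat T_j$ as above, using only subcube $j$.

By invariance, the alternative on this subcube may be replaced by $\delta s^2G_j$. Put

$$\varepsilon=\delta s^2(ns^q)^{1/2}\asymp s^{q/2}\log n\to0.$$

The likelihood ratio is $1+(1+o(1))\varepsilon T_j+O(\varepsilon^2)$ in $L^2$. By theorem 3, $E_0\hat T_jT_j=\|G_j\|_2^2+o(1)$ uniformly in $j$. The mean of $\hat T_j$ is therefore $0$ under the hypothesis and $\varepsilon(\|G_j\|_2^2+o(1))$ under the alternative. Its variance is bounded in both cases, by the Cauchy–Schwarz inequality and $E_0\hat T_j^4\le E_0T_j^4\le C$.

The $\hat T_j$ are independent. The two means of their sum differ by at least $c\varepsilon s^{-q}$, while its standard deviation is at most $Cs^{-q/2}$. The ratio is at least $c\log n$, and Chebyshev's inequality proves (6.1.2). ∎

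If $\Lambda\to0$, theorem 2 shows that no test based on $\mathcal O$ has limiting power above its level against the alternatives in (6.1.1). The equation $\Lambda=1$ means

$$h=n^{-(q+1)/(q^2+q+2)},\qquad L=n^{2/(q^2+q+2)}.$$

The efficiency for $\Lambda$ between a constant and $(\log n)^{C_0}$ remains open, as does the case of non-normal errors. The efficient statistic is a conditional expectation, and we make no claim about the cost of computing it.
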